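# Closed Operators and Weak Optimal Solutions: A Classification for Scalar Equations in Divergence Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all scalar operators $-\operatorname{div}a(t,x,\nabla x)$, with locally bounded Carathéodory coefficients, that are closed under weak* convergence of Lipschitz states and $H^{-1}$ convergence of the right-hand sides. For almost every $t$ and every value of the state, $a$ must be increasing, decreasing, or affine in the gradient. If the gradient is confined to an open convex set, one further family of rational fields appears. For smooth coefficients, the same condition is necessary for closure under bounded controls. It is then also necessary and sufficient for the existence of weak optimal solutions in all feasible problems whose cost is convex with weakly compact level sets.

**Key Words.** Existence theorems, weak solutions, distributed and boundary controls, closed operators, monotone operators, compensated compactness.

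## 1. Introduction

Cesari (Ref. 1) proved an existence theorem for control problems whose state equation is written in weak form. The differential operator may be nonlinear and need not be weakly continuous. It is required to be *closed*. His examples verify this for linear second-order operators and for first-order operators $\sum A_i(t,x)\,\partial x/\partial t^i$. The scope of the method depends on which other operators are closed.

For $-\operatorname{div}a(t,x,\nabla x)$, two sufficient conditions are classical. One is linearity in the gradient. The other is monotonicity, used by Minty and by Leray and Lions (Refs. 2, 3) and, for integrable data, by Boccardo and Murat (Ref. 4). We prove that, for one equation in one unknown with unrestricted gradient, these are the only possibilities, up to sign. No ellipticity, hyperbolicity, or differentiability is assumed. When the gradient is restricted to an open convex set, there is exactly one more family, which we give explicitly.

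The closest earlier work is that of Tartar (Ref. 5). His method gives a necessary condition for passing to the limit in a flux $a(\nabla x)$: the field $a$ must be affine on every segment $[\xi,\eta]$ with $(a(\xi)-a(\eta))\cdot(\xi-\eta)=0$. We find all continuous fields with this property and show that it is also sufficient. In the plane, Šverák (Ref. 6) proved compactness for connected constraint sets that contain no such pair of points. Boccardo and Dacorogna (Ref. 7) derived monotonicity from pseudomonotonicity, which, unlike closure, has a sign built into it. Liao, Bao, and Yan (Ref. 8) described weak limits for nonmonotone diffusion equations. To our knowledge, the classification below is new.

The sufficiency proof combines Minty's argument with Tartar's use of Young measures and the div-curl lemma. The main work is the converse, which rests on the geometric theorem of Section 4. We make no claim for second-order systems, where oscillations can occur even when no two-gradient oscillation exists (Ref. 9).

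## 2. State Equations in the Weak Form and Closure Properties

Let $G\subset\mathbb R^\nu$, $\nu\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $D\subset\mathbb R^\nu$ be nonempty, open, and convex. Let
$$a:G\times\mathbb R\times D\to\mathbb R^\nu$$
be measurable in $t$, continuous in $(y,\xi)$, and bounded when $(y,\xi)$ ranges over a compact set. We call $a$ *smooth* if it is of class $C^\infty$ on $\operatorname{cl}G\times\mathbb R\times D$. Put
$$(\mathcal Fx)w=\int_G a(t,x,\nabla x)\cdot\nabla w\,dt .$$
Given a linear space $W$ with $C_0^\infty(G)\subset W\subset C^\infty(\operatorname{cl}G)$, the state equation with distributed control $u$ and boundary control $v$ is
$$(\mathcal Fx)w=\int_G uw\,dt+\int_\Gamma vw\,d\sigma\qquad\text{for all }w\in W.\tag{1}$$

Let $S$ be the set of Lipschitz functions on $G$ whose gradient lies in a compact subset of $D$. We write $x_k\to x$ in $S$ if the convergence is uniform and all the gradients lie in one compact subset of $D$. In the following definitions, $\mathcal Fx$ is regarded as a distribution in $G$.

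**Analytic Properties (CL) and (CL₀).** The operator $\mathcal F$ has property (CL) if $x_k\to x$ in $S$ and $\mathcal Fx_k\to z$ in the norm of $H^{-1}(G)$ imply $\mathcal Fx=z$.

It has property (CL₀) if this conclusion holds in the following special case: $x$ is affine, all $x_k$ coincide with $x$ outside a compact subset of $G$, and the $\mathcal Fx_k$ are functions converging weakly* in $L_\infty(G)$. Clearly, (CL) implies (CL₀).

**Geometric Property (T).** For a continuous field $a:D\to\mathbb R^\nu$, put
$$Q(\xi,\eta)=(a(\xi)-a(\eta))\cdot(\xi-\eta).$$
The field is *increasing* if $Q\ge0$ and *decreasing* if $Q\le0$. We call it *projectively affine* if
$$a(\xi)=M\xi+a_0-\frac{P(\xi)}{l(\xi)}\,\nabla l .\tag{2}$$
Here $M$ is a matrix, $a_0$ is a vector, $l$ is an affine function positive on $D$, and $P(\xi)-M\xi\cdot\xi$ is affine.

A field has property (T) if it is increasing, decreasing, or projectively affine. If $D=\mathbb R^\nu$, then $l$ is constant and the third alternative means that $a$ is affine.

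## 3. Closure and Existence Theorems

**Theorem 3.1.** *Classification of Closed Operators.*

(a) $\mathcal F$ has property (CL) if and only if $a(t,y,\cdot)$ has property (T) for almost every $t$ and all $y$.

(b) If $a$ is smooth, then (CL₀) already implies (T) for all $(t,y)\in G\times\mathbb R$.

The alternative that holds in (T) may change with $(t,y)$. Sufficiency is not limited to Lipschitz states. From now on, fix $1<p<\infty$ and let $p'=p/(p-1)$.

**Theorem 3.2.** *Convergence of Fluxes.* Assume (T) for almost every $t$ and all $y$. Let $x_k\to x$ weakly in $W^1_p(G)$, with gradients in a closed convex set $C\subset D$. Suppose that the fluxes $a(t,x_k,\nabla x_k)$ are bounded in $L_{p'}$, and that $\mathcal Fx_k$ is bounded in $L_1(G)$ or relatively compact in $H^{-1}(G)$. Then
$$a(t,x_k,\nabla x_k)\to a(t,x,\nabla x)\quad\text{weakly in }L_{p'}.$$

Let $C\subset D$ be closed and convex. Assume either that $C$ is compact, or that $|a|\le \text{const}\,(1+|y|+|\xi|)^{p-1}$ for $\xi\in C$. A triple
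$$(x,u,v)\in X=W_p^1(G)\times L_1(G)\times L_1(\Gamma)$$
is *admissible* if it satisfies (1) and $\nabla x\in C$ a.e. A *cost* is a functional $I:X\to(-\infty,+\infty]$ whose sets $\{I\le c\}$ are weakly sequentially compact. Further constraints are expressed by the value $+\infty$.

**Theorem 3.3.** *Existence Theorem and Its Converse.*

(a) Assume (T) for almost every $t$ and all $y$. For every $C$ as above, every cost that is finite at some admissible triple attains its minimum among the admissible triples.

(b) Suppose either that $a$ is smooth, or that $a$ is independent of $(t,y)$ and $W=C^\infty(\operatorname{cl}G)$. If (T) fails at some $(t,y)$, then there are a compact convex $C\subset D$, an affine function $\bar x$, an element $w\in W$, and constants $L,c$ with the following property. The convex functional $\int_G|x-\bar x|^2dt$, under (1) and the convex constraints
$$\nabla x\in C,\qquad |x|,|u|,|v|\le L,\qquad \int_Guw\,dt+\int_\Gamma vw\,d\sigma\le c,\tag{3}$$
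has infimum zero and no minimum.

**Remark 3.1.** In the proof of Theorem 3.1 of Ref. 1, closure of $\mathcal F$ is used only along a minimizing sequence whose right-hand sides converge weakly in a Lebesgue space. Theorem 3.2 supplies this step. It therefore applies equally when $u,v$ in (1) are replaced by the nonlinear right-hand sides considered there.

**Lemma 3.1.** Let $a:D\to\mathbb R^\nu$ have property (T). Let $\mu$ be a probability measure on $D$ for which $\xi$, $a$, and $a\cdot\xi$ are integrable, and denote means by bars. If
$$\overline{a\cdot\xi}=\bar a\cdot\bar\xi,\tag{4}$$
then $\bar a=a(\bar\xi)$.

**Proof.** By (4),
$$\int Q(\xi,\eta)\,d\mu(\xi)=(\bar a-a(\eta))\cdot(\bar\xi-\eta).$$
If $Q$ has one sign, take $\eta=\bar\xi\pm\epsilon d$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $(\bar a-a(\bar\xi))\cdot d=0$ for all $d$.

Now let (2) hold. The case $\nabla l=0$ is trivial. Otherwise, $\phi=P/l$ is integrable. Put $A(\xi,s)=M\xi+a_0-s\nabla l$. The function
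$$\Lambda(\xi,s)=A(\xi,s)\cdot\xi-P(\xi)+s\,l(\xi)$$
is affine in $(\xi,s)$, and $a\cdot\xi=\Lambda(\xi,\phi)$. Since $\bar a=A(\bar\xi,\bar\phi)$, relation (4) reads $\Lambda(\bar\xi,\bar\phi)=A(\bar\xi,\bar\phi)\cdot\bar\xi$. Thus $P(\bar\xi)=\bar\phi\,l(\bar\xi)$. Hence $\bar\phi=\phi(\bar\xi)$ and $\bar a=a(\bar\xi)$. ∎

**Proof of Theorem 3.2.** We use two known results.

(i) (Ref. 10.) A bounded sequence $x_k$ in $W^1_p(G)$ has a subsequence that can be modified to a sequence $\tilde x_k$ with $|\nabla\tilde x_k|^p$ equi-integrable, the functions and their gradients being changed only on sets of measure tending to zero.

(ii) (Ref. 11.) Let $\alpha_k\to\alpha$ weakly in $L_{p'}$ and $\beta_k\to\beta$ weakly in $L_p$. If $\operatorname{div}\alpha_k$ and $\operatorname{curl}\beta_k$ are relatively compact in the dual of $W_0^{1,\infty}$, and $\alpha_k\cdot\beta_k$ is equi-integrable, then $\alpha_k\cdot\beta_k\to\alpha\cdot\beta$ weakly.

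Let $\alpha_k=a(t,x_k,\nabla x_k)$. Either hypothesis on $\mathcal Fx_k$ gives the compactness required in (ii), the first by the Arzelà–Ascoli theorem. Along a subsequence, $x_k\to x$ a.e. and $\nabla x_k$ generates Young measures $\mu_t$ on $C$ with mean $\nabla x(t)$. The weak limit of $\alpha_k$ is $\int a(t,x(t),\xi)\,d\mu_t$.

The products $\alpha_k\cdot\nabla\tilde x_k$ are equi-integrable and differ from $\alpha_k\cdot\nabla x_k$ on sets of vanishing measure. Their weak limit is therefore $\int a(t,x(t),\xi)\cdot\xi\,d\mu_t$. By (ii), $\mu_t$ satisfies (4) for almost every $t$. Lemma 3.1 identifies the limit of $\alpha_k$, which is thus independent of the subsequence. ∎

Theorem 3.2 contains the sufficiency part of Theorem 3.1(a). The remaining assertions are proved in Section 5.

## 4. A Geometric Theorem

In this section, $a:D\to\mathbb R^\nu$ is continuous. For $\xi\in D$ and $d\ne0$, consider the *chord* $[\xi;d]=D\cap(\xi+\mathbb Rd)$ and, on it, the function
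$$h(s)=a(\xi+sd)\cdot d .$$

**Property (R₁).** On every chord, $h$ is monotone, in a sense that may depend on the chord.

Under (R₁), we call a chord *positive* if $Q>0$ for some pair of its points, *negative* if $Q<0$ for some pair, and *null* if $h$ is constant. Every chord is of exactly one type. Positivity and negativity are open conditions on $(\xi,d)$. A null chord on which $a$ is affine is called *flat*. Flatness is preserved under limits of $(\xi,d)$ in $D\times(\mathbb R^\nu\setminus\{0\})$.

**Property (R₂) at $\xi$.** If $[\xi;d]$ is positive and $[\xi;d']$ is negative, then $[\xi;(1-\theta)d+\theta d']$ is flat for some $\theta\in(0,1)$.

By connectedness, one of these chords is always null. The content of (R₂) is that one of them is flat.

Let $\mathcal V$ be the linear space of continuous real functions on $D$ that are affine on every flat chord. It contains the affine functions and the components $a_i$. It also contains $a\cdot\xi$, because
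$$a(\xi+sd)\cdot(\xi+sd)=a(\xi+sd)\cdot\xi+s\,h(s).\tag{5}$$
For $a\in C^1$, we write $q_\xi(d)=Da(\xi)d\cdot d$.

**Theorem 4.1.** Let $a$ satisfy (R₁), and (R₂) at every point. If $a$ is neither increasing nor decreasing, then $a$ is projectively affine, and $\mathcal V$ is spanned by $1$, the $\xi_i$, the $a_i$, and $a\cdot\xi$. If $a\in C^1$, it suffices to assume (R₂) at the points where $q_\xi$ is indefinite.

**Proof.** *Step 1. A point on chords of both signs.* By hypothesis, positive and negative chords exist. Call a point *active* on a chord if $h$ is nonconstant in each of its neighborhoods. A chord that is not null has infinitely many active points with distinct values of $h$, namely the right endpoints of the intermediate level sets of $h$.

Let $A_+$ and $A_-$ be the sets of points active on some positive and on some negative chord, respectively. The set $A_-$ lies in no hyperplane, since every hyperplane is transversal to some negative chord.

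We claim that some point of $A_+$ lies on a negative chord, or some point of $A_-$ lies on a positive chord. Otherwise, every chord joining $\xi\in A_+$ to $\eta\in A_-$ is null, so that
$$a(\xi)\cdot\xi-a(\xi)\cdot\eta=a(\eta)\cdot(\xi-\eta).$$
Use this for $\nu+1$ affinely independent points $\eta$ and solve the resulting linear system. It follows that $a$ and $a\cdot\xi$ agree on $A_+$ with affine functions. By (5), both $h(s)$ and $s\,h(s)$ then agree with affine functions of $s$ at the infinitely many active points of a positive chord. Thus $h$ has the same value at all of them, a contradiction.

All hypotheses and conclusions are invariant under $a\mapsto-a$. We may therefore assume that $\xi_0$ is active on a positive chord $[\xi_0;e]$ and that $[\xi_0;e']$ is negative. Choose a ball $B\subset D$ about $\xi_0$ and open cones $K_+\ni e$, $K_-\ni e'$ such that every chord through $B$ with direction in $K_\pm$ has the corresponding sign.

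If $a\in C^1$, first move $\xi_0$ slightly along the positive chord so that $q_{\xi_0}(e)>0$. The nonzero form $q_{\xi_0}$ is nonpositive near $e'$, hence indefinite. We then take $B$ so small that $q_\xi$ is indefinite throughout $B$.

*Step 2. A bound on the dimension of $\mathcal V$.* For $k=2,\dots,\nu$, we construct a $k$-dimensional plane $\Pi_k$, a relatively open set $O_k\subset\Pi_k\cap B$, and $k+2$ points of $D$ such that:

- every $\psi\in\mathcal V$ vanishing at these points vanishes on $O_k$;
- $O_k$ contains a segment parallel to $e$ on which $a\cdot e$ is not constant.

For $k=2$ we use the classical argument for doubly ruled surfaces. Let $\Pi_2$ consist of the points $\xi_0+re+se'$. Apply (R₂) to the directions $e,e'$ and $e,-e'$. For a fixed $\kappa>0$, each point of $\Pi_2\cap B$ lies on a flat chord with slope in $[\kappa,1/\kappa]$ and on another with slope in $[-1/\kappa,-\kappa]$.

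Take flat chords of negative slope through $(r,s)=(0,\rho)$ and $(0,-\rho)$, and choose two points on each. Let $O_2$ be the set of points with $|r|,|s|<\rho$ lying strictly below the first line and above the second. For small $\rho$, a flat chord of positive slope through a point of $O_2$ meets the two lines in $B$, on opposite sides of that point. This gives the first property. The second holds because $\xi_0\in O_2$.

Suppose the construction has been made for some $k<\nu$. Choose $o\in O_k$ such that $a\cdot e$ is nonconstant on $[o,o+re]$ for every small $r>0$. Choose $e''\in K_-$ not parallel to $\Pi_k$. By (R₂), after rescaling $e''$, the chord $[o;d]$ with $d=e+e''$ is flat. Add a point of this chord other than $o$ to the list. Any $\psi\in\mathcal V$ vanishing on the new list vanishes on $O_k$ and on $[o;d]$.

There are $\kappa>0$ and a bounded open neighborhood $N$ of $e$ in the direction space of $\Pi_k$ such that, for $g\in N$,
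$$d-g\in K_-,\qquad g-\theta d\in K_+\quad(0\le\theta\le\kappa).$$
For small $\rho$, put
$$\Pi_{k+1}=\Pi_k+\mathbb Rd,\qquad O_{k+1}=\{o+rg+sd:\ g\in N,\ 0<r,s<\rho\}.$$
At $\zeta=o+rg+sd$, apply (R₂) to the directions $g$ and $g-d$. We obtain a flat chord $[\zeta;g-\theta d]$ with $\kappa\le\theta<1$. It contains the distinct points
$$o+(r+s/\theta)g\in O_k,\qquad o+(s+\theta r)d\in[o;d].$$
Hence $\psi(\zeta)=0$. For the second property, choose $0<r_1<r_2<\rho$ such that $a\cdot e$ takes different values at $o+r_1e$ and $o+r_2e$. Then translate the segment between these points by a small positive multiple of $d$.

The case $k=\nu$ yields a ball $O\subset B$ on which $Q\not\equiv0$ and on which the restrictions of the elements of $\mathcal V$ form a space of dimension at most $\nu+2$.

*Step 3. The local form of $a$.* Since $Q\not\equiv0$ on $O$, one of the functions $a_i$, $a\cdot\xi$ is not affine there. Call it $\phi$. On $O$, the space $\mathcal V$ is spanned by $\phi$ and the affine functions. Thus, on $O$,
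$$a=M\xi+a_0+\phi\,m,\qquad a\cdot\xi=\gamma\phi+\text{affine},\qquad (m,\gamma)\ne0 .$$
With $l=\gamma-m\cdot\xi$, these relations give $l\phi=P$ on $O$, where $P-M\xi\cdot\xi$ is affine.

The polynomial $P$ cannot vanish on a nonempty relatively open part of $\{l=0\}$. Otherwise $l$ would divide $P$, and $\phi$ would be affine on $O$. In particular, $l\ne0$ on $O$. Changing the signs of $\phi,m,\gamma$ if necessary, we have $l>0$ on $O$, and (2) holds there.

Let $\hat P$ and $\hat l$ be the quadratic and linear forms on $\mathbb R^{1+\nu}$ with $\hat P(1,\xi)=P(\xi)$ and $\hat l(1,\xi)=l(\xi)$. Put
$$D'=D\cap\{l>0\},\qquad \pi(\xi)=(1,\xi)/l(\xi).$$
The map $\pi$ is a diffeomorphism of $D'$ onto a relatively open convex subset of $\{\hat l=1\}$, and it preserves segments. Wherever (2) and $l\phi=P$ hold,
$$\begin{aligned}Q(\xi,\eta)&=\hat P(0,\xi-\eta)-(l(\xi)-l(\eta))(\phi(\xi)-\phi(\eta))\\&=l(\xi)\,l(\eta)\,\hat P(\pi(\xi)-\pi(\eta)).\end{aligned}\tag{6}$$
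The second equality follows by expanding both quadratic forms.

Let $P_0$ be the restriction of $\hat P$ to $\ker\hat l$. It is nonzero, since $Q\not\equiv0$ on $O$. It is also indefinite. Indeed, if it were semidefinite, (6) would confine the directions of the null chords through a given $\xi\in O$ to a hyperplane. Directions in $K_+$ and in $K_-\cup(-K_-)$ lying strictly on the same side of this hyperplane would then contradict (R₂).

*Step 4. Continuation.* The space $\ker\hat l$ has a basis $n_1,\dots,n_\nu$ of vectors at which $P_0$ vanishes and its differential does not. To see this, diagonalize $P_0$ with basis vectors $e_i^+,e_j^-,e_r^0$ on which it equals $1,-1,0$. The vectors $e_i^+\pm e_j^-$ and $e_1^++e_1^-+e_r^0$ have the stated property and span the space.

Let $Z$ be the set of points of $D'$ having a neighborhood on which $l\phi=P$ and on which all $\psi\in\mathcal V$ with $\psi|_O=0$ vanish. The set $Z$ is open and contains $O$. Relations (2) and (6) hold near each of its points. In particular, $q_\xi$ is indefinite on $Z$, so (R₂) is available there under either hypothesis.

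Take $\xi\in Z$ and the chord through $\xi$ whose image under $\pi$ has direction $n_i$. By (6), this chord is a limit both of positive and of negative chords through $\xi$. By (R₂), it is a limit of flat chords, hence flat.

Every $\psi\in\mathcal V$ vanishing near $\xi$ therefore vanishes on the whole chord. So does $l\phi-P$, which is a polynomial along the chord. Applying this to all points near $\xi$, we see that the part of the chord in $D'$ lies in $Z$.

Any two points of $\pi(D')$ are joined in $\pi(D')$ by a polygonal line with sides parallel to the $n_i$. Thus $Z=D'$. If $l$ vanished somewhere in $D$, continuity of $\phi$ would give $P=0$ on $D\cap\{l=0\}$, which Step 3 excludes. Hence $D'=D$, and both conclusions follow. ∎

**Corollary 4.1.** A continuous field has property (T) if and only if it is affine on every segment $[\xi,\eta]$ with $Q(\xi,\eta)=0$.

**Proof.** If $Q(\xi,\eta)=0$, every probability measure on $\{\xi,\eta\}$ satisfies (4). Thus (T) implies the segment condition, by Lemma 3.1. Conversely, the segment condition makes every level set of $h$ an interval, so $h$ is monotone. It also makes every null chord flat. Hence (R₁) and (R₂) hold, and Theorem 4.1 applies. ∎

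## 5. Necessity of Property (T)

**Lemma 5.1.** Assume (CL). Let $x$ be affine with gradient $\xi\in D$, and put $a_t=a(t,x(t),\cdot)$. For almost every $t$, the following holds. If $\xi=\lambda\xi'+(1-\lambda)\xi''$, with $0<\lambda<1$, $\xi',\xi''\in D$, and $Q(\xi',\xi'')=0$ for the field $a_t$, then
$$R:=\lambda a_t(\xi')+(1-\lambda)a_t(\xi'')-a_t(\xi)=0.\tag{7}$$

**Proof.** Suppose not. The measurable selection theorem and the theorems of Lusin and Scorza-Dragoni give a compact set $H\subset G$ of positive measure, with $a_t(\cdot)$ jointly continuous on $H\times D$, and continuous functions $\lambda,\xi',\xi''$ on $H$ that violate (7). After shrinking $H$, we have $\int_HR\,dt\ne0$. All the segments $[\xi',\xi'']$ lie in the interior of a compact convex set $C\subset D$.

Given $\epsilon\in(0,1)$, cover $H$ by finitely many nonoverlapping closed cubes $G_i\subset G$, each containing a point $t_i\in H$. Choose $\chi_i\in C_0^\infty(\operatorname{int}G_i)$ with $0\le\chi_i\le1$. We can arrange that
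$$\Big|\bigcup G_i\setminus\bigcup\big(H\cap\{\chi_i=1\}\big)\Big|<\epsilon,$$
and that $|R(t)-R(t_i)|\le\epsilon$ and $\max_C|a_t-a_{t_i}|\le\epsilon$ for $t\in H\cap G_i$.

Let $d_i=\xi'(t_i)-\xi''(t_i)$. Let $\omega_i$ be a 1-periodic sawtooth function with slopes $1-\lambda(t_i)$ and $-\lambda(t_i)$. Put
$$x_k=x+k^{-1}\sum_i\chi_i\,\omega_i(k\,d_i\cdot t),$$
$$\sigma_{ik}=a_{t_i}\big(\xi+\omega_i'(k\,d_i\cdot t)\,d_i\big)-a_{t_i}(\xi)-R(t_i).$$
For large $k$, we have $\nabla x_k\in C$.

The field $\sigma_{ik}$ depends only on $d_i\cdot t$ and has mean zero. It is orthogonal to $d_i$, because $Q(\xi',\xi'')=0$. It is therefore divergence free and tends weakly to zero. Thus $\operatorname{div}(\chi_i\sigma_{ik})=\nabla\chi_i\cdot\sigma_{ik}\to0$ in $H^{-1}$.

By the choice of the cubes and dominated convergence,
$$\limsup_k\Big\|a(t,x_k,\nabla x_k)-a_t(\xi)-1_HR-\sum_i\chi_i\sigma_{ik}\Big\|_{L_2}\le\text{const}\,\sqrt\epsilon ,$$
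with a constant independent of $\epsilon$. A diagonal sequence therefore satisfies $x_k\to x$ in $S$ and
$$\mathcal Fx_k\to\mathcal Fx-\operatorname{div}(1_HR)\quad\text{in }H^{-1}.$$
By (CL), $\operatorname{div}(1_HR)=0$. Testing with functions that are linear near $H$ gives $\int_HR\,dt=0$, a contradiction. ∎

**Proof of Theorem 3.1(a).** Only necessity remains. Apply Lemma 5.1 to all affine functions with rational coefficients and gradient in $D$. For almost every $t$, we obtain a dense set of pairs $(y,\xi)\in\mathbb R\times D$ at which its conclusion holds for $a(t,y,\cdot)$. Fix such a $t$ and call these pairs *good*.

Suppose (R₁) fails for some $y$. Then, on some chord $[\xi;d]$, there are $s_1<0<s_2$ with $h(0)$ strictly above both $h(s_1)$ and $h(s_2)$, or strictly below both. This persists under perturbation, so we may take $(y,\xi)$ good. The intermediate value theorem gives $s'<0<s''$ with $h(s')=h(s'')\ne h(0)$, contrary to (7). Thus (R₁) holds for all $y$.

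If $(y,\xi)$ is good and $[\xi;d]$ is null, then (7) says that the quotients $(a(\xi+sd)-a(\xi))/s$ agree for any two values of $s$ of opposite signs. Hence the chord is flat, and (R₂) holds at good pairs. The hypotheses of (R₂) are open in $(y,\xi)$, and flatness passes to limits. So (R₂) holds at all pairs, and Theorem 4.1 gives (T). ∎

**Proof of Theorem 3.1(b).** We must now construct oscillations for which $\mathcal Fx_k$ is a bounded function.

*Step 1. Property (R₁).* Suppose that, at $(t_0,y_0)$, the function $h$ is not monotone on some chord. Rotate the coordinates so that this chord has direction $e_1$. A whole interval of values is taken at least twice by $h$, and by Sard's theorem one of them is regular. Hence there are $\xi$ and $J_0\ne0$ such that $a_1(t_0,y_0,\cdot)$ has equal values at $\xi$ and $\xi+J_0e_1$, with $\partial a_1/\partial\xi_1\neq0$ at both points.

Let $x$ be affine, with $x(t_0)=y_0$ and gradient $\xi$. The implicit function theorem gives a smooth $J(t,\lambda)$ near $(t_0,0)$ with $J(t_0,0)=J_0$ and
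$$a_1(t,x,\xi-\lambda Je_1)=a_1(t,x,\xi+(1-\lambda)Je_1).\tag{8}$$
Let $\lambda(t)\not\equiv0$ be smooth, nonnegative, supported near $t_0$, and sufficiently small, in particular less than $1/4$. Write $J=J(t,\lambda(t))$.

Let $\omega$ vanish outside $(0,1/4)$, be smooth on $[0,\infty)$, and satisfy $\omega(r)=r$ on $[0,1/8]$. Let $T_\lambda(\theta)$ be the point of $[-\lambda/2,\lambda/2]$ nearest to $\theta$. Define, for $|\theta|\le1/2$,
$$U(t,\theta)=J\,[T_\lambda(\theta)-\lambda\theta]+\beta_+\,\omega(\theta-\lambda/2)-\beta_-\,\omega(-\theta-\lambda/2),$$
and extend $U$ with period 1 in $\theta$. The extension is smooth across $\theta=\pm1/2$. With $\delta=1/k$, put
$$x_k=x+\delta\,U(t,t^1/\delta).$$

We choose the functions $\beta_\pm(t,\delta)$ so that the normal flux is continuous across the hypersurfaces $t^1/\delta=j\pm\lambda(t)/2$, $j\in\mathbb Z$. These have normals $n_\pm=e_1\mp\delta\nabla\lambda/2$. On them, the value of $x_k$ and its gradient on the side $|\theta|<\lambda/2$ are
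$$y_\pm=x\pm\tfrac12\delta\lambda(1-\lambda)J,\qquad \zeta_\pm=\xi+(1-\lambda)Je_1\pm\tfrac12\delta\lambda\,\nabla\big((1-\lambda)J\big).$$
On the other side, the gradient is $\zeta_\pm+(\beta_\pm-J)n_\pm$. The required condition is therefore
$$\big[a\big(t,y_\pm,\zeta_\pm+(\beta_\pm-J)n_\pm\big)-a(t,y_\pm,\zeta_\pm)\big]\cdot n_\pm=0.\tag{9}$$

By (8), $\beta_\pm=0$ solves (9) when $\delta=0$. The derivative with respect to $\beta_\pm$ is then $(\partial a_1/\partial\xi_1)(t,x,\xi-\lambda Je_1)\ne0$. Thus (9) has a unique small solution $\beta_\pm(t,\delta)$, which is smooth and is $O(\delta)$.

Where $\lambda=0$, also $\nabla\lambda=0$. There (9) does not depend on $\delta$, so $\beta_\pm=0$ and $x_k=x$. In particular, $x_k$ extends by $x$ to all of $G$, and $x_k\to x$ in $S$.

The singular part of $\mathcal Fx_k$ is the sum of the normal jumps of the flux over the hypersurfaces, including where two of them touch. It vanishes by (9). Off the hypersurfaces, $U_{\theta\theta}=O(\delta)$, so the second derivatives of $x_k$ are uniformly bounded. Hence $\mathcal Fx_k$ is bounded in $L_\infty$.

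The fluxes converge weakly* to
$$\bar a=(1-\lambda)\,a(t,x,\xi-\lambda Je_1)+\lambda\,a(t,x,\xi+(1-\lambda)Je_1).$$
By (CL₀), the compactly supported field $\bar a-a(t,x,\xi)$ is divergence free, so its integral is zero. But by (8) its first component equals
$$a_1(t,x,\xi-\lambda Je_1)-a_1(t,x,\xi),$$
which has a fixed strict sign where $\lambda>0$. This contradiction proves (R₁) for all $(t,y)$.

*Step 2. Property (R₂).* We use oscillations of large amplitude on a linearly degenerate characteristic, a device familiar for hyperbolic systems (Ref. 12). Fix any $(t_0,y_0,\xi)$, let $x$ be the affine function with these data, and put
$$q(t,d)=D_\xi a(t,x(t),\xi)\,d\cdot d.$$
Suppose that $q(t_0,d)=0$ and $\nabla_dq(t_0,d)\ne0$. We show that $[\xi;d]$ is flat for $a(t_0,y_0,\cdot)$.

The method of characteristics gives a smooth $\Theta$ near $t_0$ with $q(t,\nabla\Theta)=0$ and $\nabla\Theta(t_0)=d$. For $t$ near $t_0$, the form $q(t,\cdot)$ changes sign at $\nabla\Theta(t)$. The chord $[\xi;\nabla\Theta(t)]$ is thus a limit of chords of both signs for $a(t,x(t),\cdot)$, and so it is null. Along it,
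$$D_\xi a(t,x,\xi+s\nabla\Theta)\,\nabla\Theta\cdot\nabla\Theta=0.\tag{10}$$

Let $\omega$ now be smooth and 1-periodic, with $\xi+\omega'(\theta)d\in D$ for all $\theta$. Let $\chi$ be a smooth cutoff function supported sufficiently near $t_0$, with $0\le\chi\le1$. Put
$$x_k=x+k^{-1}\chi\,\omega(k\Theta).$$
Then
$$\mathcal Fx_k=-k\chi\,\omega''(k\Theta)\,D_\xi a(t,x_k,\nabla x_k)\nabla\Theta\cdot\nabla\Theta+O(1).$$
This is bounded, because $(x_k,\nabla x_k)$ is within $O(1/k)$ of a point at which (10) holds. The fluxes converge weakly* to $A(t,\chi(t))$, where
$$A(t,r)=\int_0^1a\big(t,x,\xi+r\,\omega'(\theta)\nabla\Theta\big)\,d\theta .$$

By (CL₀), $\operatorname{div}[A(t,\chi(t))-A(t,0)]=0$. We may prescribe $\chi(t_0)=r\in(0,1)$ and $\nabla\chi(t_0)$ independently, so $\partial_rA(t_0,r)=0$. Hence $A(t_0,1)=A(t_0,0)$. Letting $\omega'$ approach a function with two values, we obtain (7) on the chord $[\xi;d]$. As in part (a), the chord is flat.

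Finally, let $q=q(t_0,\cdot)$ be indefinite, let $[\xi;d]$ be positive, and let $[\xi;d']$ be negative. Then $q\ge0$ near $d$ and $q\le0$ near $d'$. After an arbitrarily small change of these directions, both inequalities are strict. The form $q$ then has a simple zero on the segment between them, which gives a flat chord. Passing to the limit proves (R₂) at $\xi$. The last assertion of Theorem 4.1 yields (T). ∎

**Proof of Theorem 3.3.** (a) A minimizing sequence has a subsequence converging weakly in $X$ to a triple $(x,u,v)$. Its cost does not exceed the infimum, and $\nabla x\in C$. The fluxes are bounded in $L_{p'}$, and $\mathcal Fx_k=u_k$ is bounded in $L_1$. By Theorem 3.2, we can pass to the limit in (1).

(b) We first find solutions $(x_k,u_k,v_k)$ of (1) such that $x_k\to\bar x$ in $S$ with $\bar x$ affine, the controls converge weakly* in $L_\infty$ to $(u_*,v_*)$, and $(\bar x,u_*,v_*)$ violates (1).

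If $a$ is smooth, Theorem 3.1(b) provides a sequence violating (CL₀). Take $u_k=\mathcal Fx_k$, and let $v_k$ be the normal flux of $\bar x$.

In the other case, Corollary 4.1 gives $\xi',\xi'',\lambda$ with $Q(\xi',\xi'')=0$ and $R\ne0$ in (7). Take the sawtooth functions of Lemma 5.1 without cutoff. Their fluxes are uniformly bounded and divergence free, and so have uniformly bounded normal traces $v_k$. Take $u_k=0$ and pass to a subsequence. Since $R\ne0$, the limit violates (1) for some linear $w$.

In both cases, there are $w\in W$ and $c$ with
$$\int_Gu_*w\,dt+\int_\Gamma v_*w\,d\sigma<c<(\mathcal F\bar x)w .$$
For suitable $C$ and $L$, the triples $(x_k,u_k,v_k)$ satisfy (3) for large $k$, so the infimum is zero. A minimizer would have $x=\bar x$, and then (1) would contradict (3). ∎

## 6. Lower-Order Terms

For coefficients independent of $(t,y)$, Theorem 4.1 also determines which first-order terms may be added to the operator.

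**Theorem 6.1.** Let $a:D\to\mathbb R^\nu$ and $b:D\to\mathbb R$ be continuous. The operator $-\operatorname{div}a(\nabla x)+b(\nabla x)$ has property (CL) if and only if one of the following holds:

(i) $a$ is increasing or decreasing, and $b$ is affine on every segment $[\xi,\eta]$ with $Q(\xi,\eta)=0$;

(ii) $a$ is projectively affine, and $b$ is a linear combination of $1$, the $\xi_i$, the $a_i$, and $a\cdot\xi$.

**Proof.** Assume (CL), and let $Q(\xi',\xi'')=0$. Repeat the construction of Lemma 5.1 with $H$ a cube and constant $\lambda,\xi',\xi''$. We obtain
$$-\operatorname{div}(1_HR)+1_HR_b=0,$$
where $R_b$ is the expression (7) formed with $b$. Testing with functions constant near $H$, and then with functions linear near $H$, gives $R_b=0$ and $R=0$. Thus $a$ and $b$ are affine on $[\xi',\xi'']$. Consequently, (R₁) and (R₂) hold and $b\in\mathcal V$. Either (i) holds, or Theorem 4.1 gives (ii).

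Conversely, along a sequence as in (CL), the term $b(\nabla x_k)$ is bounded. Hence $\operatorname{div}a(\nabla x_k)$ is relatively compact in $H^{-1}$. By the proof of Theorem 3.2, it suffices to show that $\bar b=b(\bar\xi)$ for every compactly supported $\mu$ satisfying (4). In case (ii), this follows from (4) and Lemma 3.1.

In case (i), note that (4) is equivalent to $\iint Q\,d\mu\,d\mu=0$. Since $Q$ has one sign, it vanishes on $\Sigma\times\Sigma$, where $\Sigma$ is the support of $\mu$. Every probability measure on $\Sigma$ therefore satisfies (4). By Lemma 3.1, both $a$ and $a\cdot\xi$ are affine on the convex hull of $\Sigma$, which forces $Q=0$ there. Thus $b$ is affine on this hull. ∎

## 7. Examples

**Example 7.1.** *Euler–Lagrange operators.* Let $F\in C^1(\mathbb R^\nu)$. The operator $-\operatorname{div}\nabla F(\nabla x)$ has property (CL) if and only if $F$ is convex, concave, or a quadratic polynomial.

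**Example 7.2.** *Waves and diffusion.* Let $t^1$ denote time, let $\nabla'$ be the gradient in the other variables, and let $\sigma:\mathbb R^{\nu-1}\to\mathbb R^{\nu-1}$ be continuous.

The operator $\partial_1^2x-\operatorname{div}'\sigma(\nabla'x)$ corresponds to $a=(-\xi_1,\sigma)$. It has property (CL) exactly when $\sigma$ is affine or decreasing.

The operator $\partial_1x-\operatorname{div}'\sigma(\nabla'x)$ corresponds to $a=(-y,\sigma)$. It has property (CL) exactly when $\sigma$ is increasing, decreasing, or affine.

In either case, every other smooth $\sigma$ leads to a problem of the form (3) without an optimal solution.

**Example 7.3.** *Change of type.* Let $\alpha(t,y)$ be a bounded Carathéodory function of arbitrary sign, and let $M(t,y)$ be a bounded Carathéodory matrix. Take $p\ge2$, and put $a=\alpha|\xi|^{p-2}\xi$ on a measurable part of $G$ and $a=M\xi$ on the rest. Theorem 3.3(a) applies with $C=\mathbb R^\nu$, although the operator need not be monotone, coercive, or weakly continuous.

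**Example 7.4.** *The rational family.* Let $D=\{\xi_\nu>0\}$, write $\xi=(\xi',\xi_\nu)$, and let $N$ be a symmetric matrix with a positive eigenvalue. The field
$$a(\xi)=\Big(N\xi',\ \frac{1-N\xi'\cdot\xi'}{\xi_\nu}\Big)$$
has the form (2), with $l=\xi_\nu$ and $P=N\xi'\cdot\xi'-1$. It is not increasing, decreasing, or affine. Nevertheless, Theorem 3.3(a) applies for every compact convex $C\subset D$.

For $\nu=2$ and $N=1$, this is the potential form of the one-dimensional Chaplygin gas, whose stability under weak limits is known (see Refs. 12, 13). By contrast, the Born–Infeld field $(\xi_1,-\xi_2)(1-\xi_1^2+\xi_2^2)^{-1/2}$ on the unit disc is not rational, and its form $q_0$ is indefinite. It therefore fails even (CL₀).

**Example 7.5.** *First-order terms.* Let $D=\mathbb R^\nu$. For $a=0$, Theorem 6.1 recovers the familiar fact that $b$ must be affine in the gradient, as it is in the first-order operators of Ref. 1. For the wave operator, it allows precisely the sums of an affine function and a multiple of the null form $(\partial_1x)^2-|\nabla'x|^2$.
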